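# Depth for Dimension: Sharing One Tree Ensemble among Many Classes through Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

RandomBoost gives each of $k$ classes its own random $n$-dimensional projection of the input, scores all $k$ projections with one tree ensemble, and predicts the class with the highest score. We determine how large $n$ must be when the number of trees, their thresholds and their weights are unrestricted. For problems with margin $\gamma$ and trees of fixed depth $q$, the answer is $k^{1/q+o(1)}/\gamma^2$. Dimension $O(\gamma^{-2}\ln k)$ is attainable if and only if the depth is $\Omega(\ln k)$. For decision stumps we find the exact threshold for vanishing error, $n=2(\gamma^{-2}-1)k\ln k$. These ensembles have infinite VC dimension, so the lower bounds cannot come from counting parameters. We instead couple the noise in different examples so that all ensembles collapse into one low-dimensional space. The same argument gives a generalization bound for boosted trees under input noise that involves neither the ensemble's size nor its voting margin.

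## I. Introduction

A classifier with many classes usually carries one scoring function per class. Paisitkriangkrai, Shen, Shi and van den Hengel [1] proposed to keep a single boosted ensemble and let randomness tell the classes apart. In their first algorithm, RBoost$^{\rm rank}$, class $r$ receives a Gaussian matrix $P^{(r)}\in\mathbb R^{n\times d}$, and the prediction is

$$\arg\max_{r\le k}F(P^{(r)}x). \tag{1}$$

We call $P^{(r)}x$ the $r$-th *view* of $x$. Their second algorithm uses a linear $F$ on projections of the weak classifiers' outputs.

The appeal of this design is that $n$ might grow only like $\ln k$. Theorem 2 of [1] is offered in support, for the second algorithm. However, the margin it guarantees is positive only when its distortion parameter is $O(\gamma/\sqrt k)$, and it then requires $n$ to be at least linear in $k$. For the first algorithm there is no corresponding theorem, and [1] leaves the effect of the projection size open.

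The first algorithm is hard to analyze because boosting can add parameters indefinitely. Even for $n=1$, the $mk$ views of $m$ distinct unit vectors are almost surely distinct, so stumps fit every training set. Any obstruction must concern the whole distribution, and must hold for arbitrarily irregular scores.

This paper makes three contributions.

- We determine the required dimension at every tree depth, up to a logarithmic factor that becomes constant at depth $\Omega(\ln k)$. Logarithmic dependence on $k$ is achievable, and it needs logarithmic depth.
- For stumps, the default weak learner in [1], we determine the threshold including its leading constant.
- We prove a uniform generalization bound for tree ensembles of unlimited size under Gaussian input noise.

## II. Related work

*Random projections and margins.* Arriaga and Vempala [2] showed that random projection preserves large-margin separability. Shi et al. [3] treated multi-class margins and the single-vector parameterization used in [1]. Kamath et al. [4] studied the dimension needed by randomized feature maps. In these results the predictor is linear in the projected features.

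*Associative memories.* Rule (1) asks $F$ to recognize correct views among incorrect ones. Our constructions adapt the higher-order Hebbian memories of Baldi and Venkatesh [5] and Krotov and Hopfield [6], where capacity is known to grow polynomially with an exponent set by the interaction order. Converse bounds obtained by counting threshold functions [7], [8] need a finite-dimensional space of scores. Barnfield et al. [9] recently proved the sharp threshold $d^2=2N\ln N$ for storing $N$ Gaussian associations in a linear $d\times d$ memory. Our factor $2\ln k$ has the same extreme-value origin, but our converse covers an infinite-dimensional class.

*Low-degree tests.* Sums of functions of few coordinates are studied in hypothesis testing through their means and variances [10]. Such bounds do not by themselves control a thresholded score, and closing that gap is a separate problem even for polynomials [11]. Our bounds concern the decisions directly and assume no moments of $F$.

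*Tools.* We use Wilson's layered multishift coupling [12], the Poisson race of Maddison et al. [13] and Li and El Gamal [14], and Feige's inequality [15]. Treating a block of coordinates as one variable recalls Peres's argument for noise stability [16]. The new steps are to use these couplings to bound the dimension of a class of ensembles, and to use Feige's inequality to pass from a mixture to a product measure.

**Notation.** The letters $c,C$ denote positive constants, absolute unless stated otherwise. We write $Q$ for standard Gaussian measure and put

$$\chi=\frac{\gamma^2}{1-\gamma^2},\qquad N_v=\mathcal N\big(\gamma v,(1-\gamma^2)I\big).$$

The average of $N_v$ over $v\sim Q$ is $Q$. Unmarked norms of functions are in $L^2(Q)$. The orthonormal Hermite polynomials $h_\ell$ satisfy $\mathbb E_{N_v}h_\ell=\gamma^\ell h_\ell(v)$ and $\|h_\ell\|_p\le(p-1)^{\ell/2}$ for $p\ge2$. Expectations of suprema are outer expectations where necessary.

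## III. Our approach

### A. The shared-ensemble model

Let $\mathcal F_q$ consist of all finite sums of Borel functions on $\mathbb R^n$, each depending on at most $q$ coordinates. An axis-aligned tree of depth $q$ is a sum over its leaves, so $\mathcal F_q$ contains every ensemble of such trees. Stumps correspond to $q=1$. The entries of the matrices $P^{(r)}$ are independent $\mathcal N(0,1)$ variables. The common scaling by $n^{-1/2}$ in [1] makes no difference.

**Definition 1 (Margin).** A distribution of pairs $(x,y)$, with $x$ a unit vector and $y\in\{1,\dots,k\}$, has margin $\gamma$ if there are unit vectors $w_1,\dots,w_k$ such that, almost surely,

$$\langle w_y,x\rangle\ge\gamma+|\langle w_r,x\rangle|\qquad\text{for all }r\ne y.$$

The usual definition omits the absolute value. Section III-E compares the two.

**Definition 2 (Attainable accuracy).** Let

$$\operatorname{acc}(F)=\Pr_{(x,y)}\big[F(P^{(y)}x)>F(P^{(r)}x)\text{ for all }r\neq y\big],$$

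$$A_q(n,k,\gamma)=\inf\ \mathbb E_P\sup_{F\in\mathcal F_q}\operatorname{acc}(F).$$

The infimum is over all input dimensions and all distributions with margin $\gamma$. Let $n_q^*$ be the least $n$ for which $A_q\ge1/2$.

The ensemble is chosen with full knowledge of the distribution and the matrices. Lower bounds on $n_q^*$ therefore apply to every loss function and every training procedure.

### B. Trees of arbitrary depth

**Theorem 1 (Depth for Dimension).** *For every $\epsilon\in(0,1/2)$ there are $c,C,k_0$, depending only on $\epsilon$, such that the following hold for $k\ge k_0$ and $0<\gamma\le1/3$.*

1. *If $n\ge C\,q\,(k\ln k)^{1/q}/\gamma^2$, then $A_q\ge1-\epsilon$. A finite ensemble of depth-$q$ trees attains this.*
2. *If $q\le\ln k$ and $n\le c\,\dfrac{q}{\ln k}\cdot q\,k^{1/q}/\gamma^2$, then $A_q\le\epsilon$.*
3. *If $n\le c\,\gamma^{-2}\ln k$, then $A_q\le\epsilon$ for every $q$.*

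For fixed $q$ this gives $n_q^*=k^{1/q+o(1)}/\gamma^2$, uniformly in $\gamma$. For $q=(\ln k)/s$ with $s\ge1$ it gives

$$c\,\frac{e^s}{s^2}\ \le\ \frac{n_q^*}{\gamma^{-2}\ln k}\ \le\ C\,e^s .$$

Hence $n_q^*=O(\gamma^{-2}\ln k)$ exactly when $q=\Omega(\ln k)$.

The lower bound rests on the following observation. Accuracy is an average over examples, so it does not change if we correlate the noise in different examples. We correlate it so strongly that each block of about $\gamma^{-2}$ coordinates, up to logarithms, takes only a few values across all examples. On these points $\mathcal F_q$ has dimension roughly $(n\gamma^2)^q/q!$. This dimension must be of order at least $k$.

### C. Decision stumps

**Theorem 2 (Exact Threshold for Stumps).** *Let $k\to\infty$, let $\gamma=\gamma_k\in(0,1/3]$, and define $\alpha=\alpha_k$ by*

$$n=\alpha\cdot2(\gamma^{-2}-1)\,k\ln k .$$

1. *If $\liminf\alpha>1$, then $A_1\to1$. Finite stump ensembles suffice.*
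2. *If $\limsup\alpha<1$, then $\limsup A_1<1$.*
3. *If $\alpha\to0$, then $A_1\to0$.*

The proof also shows that a linear score succeeds above $2\gamma^{-2}k\ln k$. Unlimited boosting of stumps improves on this only by the factor $1-\gamma^2$.

### D. Generalization under input noise

Standard generalization bounds for boosting depend on the number of rounds or on the voting margin [17]. Under input noise, neither is needed. For a binary label $y\in\{\pm1\}$, define the smoothed loss

$$\mathcal L_F(x,y)=\Pr_{\xi\sim Q}\big[yF(x+\sigma\xi)\le0\big].$$

**Theorem 3 (Size-free Generalization).** *Suppose that $|x_j|\le\Delta_j$ almost surely for every $j$. For $m\ge3$ independent examples,*

$$\mathbb E\sup_{F\in\mathcal F_q}\Big|\mathbb E\mathcal L_F-\frac1m\sum_{i=1}^m\mathcal L_F(x_i,y_i)\Big|\le\frac{1}{\sqrt m}\Big(C+\frac{C\ln m}{\sigma^2}\sum_j\Delta_j^2\Big)^{q/2}.$$

### E. Discussion

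**The usual margin.** Our lower bounds apply unchanged under the usual definition, since it admits more problems. Theorem 1(1) also holds under it for odd $q$, and Theorem 2(1) holds with $\gamma^{-2}$ in place of $\gamma^{-2}-1$. For any $q$, replacing $x$ and $w_r$ by $(x,1)/\sqrt2$ and $(w_r,1)/\sqrt2$ turns a usual margin $2\gamma$ into a margin $\gamma$ in the sense of Definition 1.

**Finite samples.** Apply condition (2) below with $\epsilon=\delta/m$ and $q=\lceil\ln(k\kappa)\rceil$. It shows that

$$n=O\big(\gamma^{-2}\ln(mk/\delta)\big)$$

suffices for our explicit ensemble to classify any $m$ given margin-$\gamma$ examples correctly with probability $1-\delta$. This is the dependence on $k$ sought in [1].

**Scope.** Theorems 1 and 2 concern what an ensemble can represent. They do not say that it is small or that greedy training finds it. The lower bounds use high-dimensional inputs and the identically distributed Gaussian projections of [1]. They can be evaded by shifting each view into its own range of values, but each threshold then separates points of one view only, so nothing is shared.

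## IV. Conclusion

The depth of the weak learner determines the cost of sharing one ensemble among $k$ classes. Stumps need order $\gamma^{-2}k\ln k$ projected coordinates, depth-$q$ trees need about $\gamma^{-2}k^{1/q}$, and logarithmic depth reaches the optimal $\gamma^{-2}\ln k$.

For fixed $q\ge2$ our bounds still differ by a factor of order $(\ln k)^{1+1/q}$. We conjecture that the threshold for vanishing error is given by $\binom nq\chi^q=2k\ln k$. Theorem 2 proves this for $q=1$.

## Appendix A. Proof of Theorem 1

The lemmas used below are proved in Appendix D.

### The construction

Put

$$a_r(z)=\frac1n\big\langle\operatorname{sign}(P^{(r)}w_r),\operatorname{sign}z\big\rangle,\qquad F(z)=\sum_{r=1}^ka_r(z)^q .$$

Expanding the powers writes $F$ as a linear combination of products of at most $q$ signs. Each product is a tree of depth at most $q$.

Fix $(x,y)$, and let $z_s=P^{(s)}x$ and $\kappa=\ln(6k^2/\epsilon)$. We show that $F$ fails on $(x,y)$ with probability at most $\epsilon$ over the matrices whenever

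$$n\ge C\gamma^{-2}\big[q(k\kappa)^{1/q}+\kappa^{1+2/q}\big], \tag{2}$$

where $C$ is absolute.

*Own terms.* The variable $a_s(z_s)$ is an average of $n$ independent signs with mean $\frac2\pi\arcsin\langle w_s,x\rangle$. By Hoeffding's inequality, all $k$ of these averages are within $\gamma/16$ of their means, except with probability $2ke^{-n\gamma^2/512}\le\epsilon/3$. On this event $a_y(z_y)\ge|a_s(z_s)|+\gamma/2$ for $s\neq y$, and so

$$a_y(z_y)^q-a_s(z_s)^q\ge2(\gamma/4)^q. \tag{3}$$

For odd $q$, (3) needs only $a_y(z_y)-a_s(z_s)\ge\gamma/2$, which follows from the usual margin.

*Cross terms.* Given $z_s$, the variables $a_r(z_s)$ with $r\ne s$ are independent averages of $n$ fair signs. Their law does not depend on $s$ or $z_s$. Except with probability $2k^2e^{-\kappa}=\epsilon/3$, all of them are at most $\tau=\sqrt{2\kappa/n}$ in absolute value.

The truncated powers $a_r^q\mathbf 1\{|a_r|\le\tau\}$ have second moment at most $(2q-1)!!/n^q\le(q/n)^q$. Apply Bernstein's inequality for each $s$. Except with total probability $2ke^{-\kappa}\le\epsilon/3$, each of the $k$ sums of truncated cross terms differs from their common mean by at most

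$$\sqrt{2k\kappa(q/n)^q}+\tfrac43\kappa\tau^q .$$

Under (2) this is less than $(\gamma/4)^q$. Together with (3), it shows that class $y$ wins.

For $k\ge6/\epsilon$ we have $\kappa\le3\ln k$. Also $k\ge(\ln k)^{q+1}/(q+1)!$ and $(q+1)!\le(2q)^q$, so

$$(\ln k)^{1+2/q}\le2q(k\ln k)^{1/q}.$$

Thus the hypothesis of part 1 implies (2). Averaging over $(x,y)$ proves part 1.

### The hard distribution

Take $d=k+d'$ and let $w_1,\dots,w_k$ be the first $k$ basis vectors. Let $y$ be uniform and

$$x=\gamma w_y+\sqrt{1-\gamma^2}\,u,$$

where $u$ is uniform on the unit sphere of the last $d'$ coordinates. This distribution has margin $\gamma$. The *centers* $v_{ry}=P^{(r)}w_y$ are independent with law $Q$.

Stack the last $d'$ columns of all the matrices into $U\in\mathbb R^{kn\times d'}$. Given $U$, the vector $Uu$ has the law of

$$(UU^\top/d')^{1/2}\,\sqrt{d'}\,(u_1,\dots,u_{kn})^\top .$$

As $d'\to\infty$, the matrix factor tends to $I$ in probability, and the rescaled vector tends to a standard Gaussian in total variation [18]. Total variation controls all $F$ simultaneously.

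It therefore suffices to bound $\mathbb E\sup_F\operatorname{acc}(F)$ in the following *limit model*: given the centers and $y$, the $k$ views are independent, and view $r$ has law $N_{v_{ry}}$.

### Counting after coupling

Let $b=\lceil4/\epsilon\rceil$. For each $y$, keep the correct center and $b-1$ incorrect ones. Discarding competitors can only raise the accuracy. List the retained centers as $v'_{y1},\dots,v'_{yb}$, with the correct one in an independent uniformly random position $J_y$. The array $(v'_{ys})$ is i.i.d. and independent of $(J_y)$.

Take independent copies $\Gamma_1,\dots,\Gamma_b$ of the map in Lemma 2. For fixed centers and fixed $y$, the points $\Gamma_s(v'_{ys})$, $s\le b$, have exactly the joint law of the retained views. Consequently,

$$\mathbb E\sup_F\operatorname{acc}(F)\le\frac1k\,\mathbb E\sup_F\#\Big\{y:\ J_y=\arg\max_sF\big(\Gamma_s(v'_{ys})\big)\Big\},$$

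where ties go to the lowest index.

Condition on the array and the maps. The arrays of scores form a linear space of some dimension $D$ with $1\le D\le kb$. Lemma 2, applied to each column, gives

$$\mathbb ED\le b\,k^\theta\sum_{j\le q}\frac{\Lambda^j}{j!},\qquad\Lambda=3+\frac{108\,n\gamma^2}{\theta}.$$

The vector of winners is determined by at most $kb^2$ linear inequalities on this space. By Sauer's lemma it takes at most $(ekb^2/D)^D$ values.

For any one such vector, the number $X$ of agreements with $(J_y)$ satisfies $\mathbb Ee^X\le e^{2k/b}$. The expected maximum of $X$ over all the vectors is therefore at most $2k/b+D\ln(ekb^2/D)$. By concavity,

$$A_q\le\frac2b+\delta\ln\frac{eb^2}{\delta},\qquad\delta=\frac{\mathbb ED}{k}.$$

Hence there is $\delta_0=\delta_0(\epsilon)\in(0,1)$ such that $A_q\le\epsilon$ whenever, for some $\theta\in(0,1]$,

$$k^{\theta-1}\sum_{j\le q}\Lambda^j/j!\le\delta_0. \tag{4}$$

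*Part 3.* Take $\theta=1/2$. For small $c$ we have $\Lambda\le3+\frac14\ln k$. The left side of (4) is then at most $e^3k^{-1/4}$, which suffices for large $k$.

*Part 2.* Put $M=k^{1/q}$ and $M_0=6e^2/\delta_0$. If $M<M_0$, the hypothesis gives $n\le cM_0\gamma^{-2}\ln k$, and part 3 applies after decreasing $c$.

Otherwise take $\theta=q/\ln k$, so that $k^\theta=e^q$. For small $c$,

$$\Lambda\le3+108\,cqM\le\Lambda':=\delta_0qM/e^2 .$$

Since $\Lambda'\ge q$, we have $\sum_{j\le q}\Lambda^j/j!\le(e\Lambda'/q)^q$. The left side of (4) is at most $k^{-1}e^q(\delta_0M/e)^q=\delta_0^q\le\delta_0$. ∎

## Appendix B. Proof of Theorem 2

Note that $n\chi/k=2\alpha\ln k$. Since $A_1$ is nondecreasing in $n$, we may assume that $\alpha$ is bounded and $n\gamma^2\ge k$.

We use the Marcinkiewicz–Zygmund inequality in the following form: for i.i.d. centered $X_i$ and $p\ge2$,

$$\mathbb E\Big|\sum_{i\le k}X_i\Big|^p\le C_pk^{p/2}\,\mathbb E|X_1|^p. \tag{5}$$

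### The construction

Fix $\ell_0$ with $(1-9^{-\ell_0})\liminf\alpha>1$. Let $v_r=P^{(r)}w_r$ and

$$F(z)=\sum_{j=1}^n\sum_{r=1}^k\sum_{\ell=1}^{\ell_0}\gamma^\ell h_\ell(v_{r,j})h_\ell(z_j),\qquad\chi_0=\sum_{\ell=1}^{\ell_0}\gamma^{2\ell}\ge(1-9^{-\ell_0})\chi .$$

Fix $(x,y)$ and put $\rho_s=\langle w_s,x\rangle$. The score $F(P^{(s)}x)$ is a sum of $n$ i.i.d. terms, one for each $j$. Each has mean $\sum_{\ell=1}^{\ell_0}(\gamma\rho_s)^\ell$ and variance $(1+o(1))k\chi_0$. Indeed, given $P^{(s)}$, the contributions of $r\ne s$ are independent and centered, while the contribution of $r=s$ is $O(\gamma)$ in every $L^p$. By (5), the standardized terms have uniformly bounded twelfth moments.

Truncate the standardized terms at $n^{1/4}$ and apply Bernstein's inequality. For $t=O(\sqrt{\ln k})$, a score deviates from its mean by more than $t\sqrt{nk\chi_0}$ with probability at most

$$2e^{-(1-o(1))t^2/2}+O(n^{-2}).$$

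The margin gives $\rho_y^\ell-\rho_s^\ell\ge\gamma^\ell$. The mean of the correct score thus exceeds every other mean by at least $n\chi_0$. In units of $\sqrt{nk\chi_0}$, this gap is $\sqrt{n\chi_0/k}\ge\sqrt{(2+\beta)\ln k}$ for a fixed $\beta>0$.

The correct score falls more than $(\ln k)^{1/4}$ units below its mean with probability $o(1)$. Each competitor covers the remaining gap with probability $o(1/k)$. These estimates are uniform in $(x,y)$, so $A_1\to1$.

Finally, $F$ is a pointwise limit of finite stump ensembles, and by Fatou's lemma their limiting accuracy is at least that of $F$. Taking $\ell_0=1$ gives the statements about linear scores and the usual margin.

### The lower bounds

We work in the limit model of Appendix A. Let $\bar N=\frac1k\sum_yN_{v_{yy}}$ be the law of the correct view, and put $p=(\ln k)^4/k$.

**Step 1: the correct score must exceed a high quantile of $Q$.** Define

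$$Z=\sup_{S,Y}\ \sum_{y\in Y}\sum_{r\ne y}\big[\tfrac12Q(S)-N_{v_{ry}}(S)\big]\ge0,$$

where $Y\subseteq\{1,\dots,k\}$ and $S=\{F\ge t\}$ with $F\in\mathcal F_1$.

Introduce independent copies $\tilde v_{ry}$ of the incorrect centers. Apply one map $\Gamma$ from Lemma 2 to all $m=2k(k-1)$ centers, with $\theta=1/\ln m$. By Jensen's inequality,

$$\mathbb EZ\le\mathbb E\sup_{S,Y}\sum_{y\in Y}\sum_{r\ne y}\big[\tfrac12\mathbf 1_S(\Gamma\tilde v_{ry})-\mathbf 1_S(\Gamma v_{ry})\big].$$

Condition on $\Gamma$ and on the unordered pairs $\{v_{ry},\tilde v_{ry}\}$. There are at most $2^k(m+1)^D$ choices of $Y$ and of the trace of $S$ on these points, and Lemma 2 gives $\mathbb ED=O(k\ln^2k)$.

For each choice the summands are independent. Each is identically $0$, identically $-1/2$, or uniform on $\{1/2,-1\}$. In all three cases $\mathbb Ee^{X/2}\le1$. Therefore

$$\mathbb EZ\le2\big(k\ln2+\mathbb ED\,\ln(m+1)\big)=O(k\ln^3k).$$

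Given $F$, choose $t$ with $Q(F>t)\le p\le Q(F\ge t)$. Let $Y$ be the set of classes for which

$$\sum_{r\ne y}N_{v_{ry}}(F\ge t)\le p(k-1)/4 .$$

Then $|Y|\le4Z/(p(k-1))$, and this bound has expectation $O(k/\ln k)$. For $y\notin Y$, some incorrect view scores at least $t$, except with probability $e^{-p(k-1)/4}$. Thus, uniformly in $F$,

$$\operatorname{acc}(F)\le\bar N(F>t)+o_P(1),\qquad Q(F>t)\le p. \tag{6}$$

**Step 2: estimates for the correct views.** By Mehler's formula, the density of the one-dimensional law $N_v$ with respect to $Q$ is

$$L(v,z)=\sum_{\ell\ge0}\gamma^\ell h_\ell(v)h_\ell(z).$$

For independent standard Gaussian $v$ and $z$,

$$\mathbb E(L-1)^2=\chi,\qquad\|L-1\|_3\le\sum_{\ell\ge1}(2\gamma)^\ell\le6\gamma .$$

The $j$-th marginal of $\bar N$ has density $\bar L_j=\frac1k\sum_yL(v_{yy,j},\cdot)$. Applying (5) conditionally on $z$ gives $\mathbb E\|\bar L_j-1\|_3^3\le C\gamma^3k^{-3/2}$.

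The i.i.d. variables $k\|\bar L_j-1\|^2/\chi$ therefore have mean $1$ and bounded moments of order $3/2$. The weak law of large numbers yields

$$\sum_j\|\bar L_j-1\|^2=(2\alpha+o_P(1))\ln k. \tag{7}$$

Let $G_j=\{z:|\bar L_j(z)-1|\le k^{-1/10}\}$. The same third-moment bound gives

$$\sum_j\big[Q(G_j^c)+\bar N(z_j\notin G_j)\big]\le3k^{3/10}\sum_j\|\bar L_j-1\|_3^3=o_P(1). \tag{8}$$

Next, let $K$ be the least number such that every additive function $\Phi(z)=\sum_j\phi_j(z_j)$ with $\phi_j\in L^2(Q)$ satisfies

$$\frac1k\sum_y\big(\mathbb E_{N_{v_{yy}}}\Phi-\mathbb E_Q\Phi\big)^2\le K\sum_j\|\phi_j\|^2 .$$

Expanding in Hermite polynomials gives $\sqrt{kK}\le\sum_{\ell\ge1}\gamma^\ell\|H_\ell\|_{\rm op}$, where $H_\ell=(h_\ell(v_{yy,j}))_{y,j}$.

Latała's theorem [19] states that a $k\times n$ matrix with i.i.d. centered entries of variance $1$ and fourth moment $m_4$ has expected norm at most $C(\sqrt n+\sqrt k+(nkm_4)^{1/4})$. Here $m_4\le9^\ell$ and $n\ge k$, so $\mathbb E\sqrt K\le C\gamma\sqrt{n/k}$. For every $\delta>0$ there is thus a constant $C_\delta$ with

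$$\Pr[K\le C_\delta\,\alpha\ln k]\ge1-\delta. \tag{9}$$

**Step 3: the effect of conditioning on the marginals.** Let $E\subseteq\prod_jG_j$ satisfy $\bar N(E)\ge a>0$. Let $f_j$ be the marginal densities of $\bar N(\cdot\mid E)$ with respect to $Q$. They vanish off $G_j$ and are at most $2/a$.

Set $\phi_j=(f_j-\bar L_j)\mathbf 1_{G_j}$ and $\Phi=\sum_j\phi_j$. By the Cauchy–Schwarz inequality,

$$\sum_j\|\phi_j\|^2=\mathbb E_{\bar N}[\Phi\mid E]-\mathbb E_{\bar N}\Phi\le\sqrt{\tfrac{1-a}{a}\operatorname{Var}_{\bar N}\Phi}.$$

The coordinates are independent given $y$, and $\bar L_j\le2$ on $G_j$. Decomposing the variance over $y$ gives $\operatorname{Var}_{\bar N}\Phi\le(2+K)\sum_j\|\phi_j\|^2$.

Put $s_j=(\bar L_j-1)\mathbf 1_{G_j}$. Since $f_j-1-s_j=\phi_j-\mathbf 1_{G_j^c}$, we obtain

$$\sum_j\|f_j-1-s_j\|^2\le\frac{1-a}{a}(2+K)+\sum_jQ(G_j^c). \tag{10}$$

This holds for all such events $E$ simultaneously.

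**Step 4: passing to a product measure.** Fix $a\in(0,1)$, $\eta\in(0,1/4]$ and $\lambda\in(0,1/2]$. Work on an event of probability at least $1-\delta-o(1)$ on which the bound in (9) holds and the errors in (6)–(8) are $o(1)$. Suppose that some $F\in\mathcal F_1$ has accuracy at least $a+2\eta$, and take $t$ as in (6).

The event $E=\{F>t\}\cap\prod_jG_j$ has $\bar N(E)\ge a+\eta$ for large $k$. Apply Lemma 3 to $\nu=\bar N(\cdot\mid E)$. It gives an event $E'\subseteq E$ with $\bar N(E')\ge a$, and a product measure under which $F>t$ has probability at least $\eta/20$. The marginal densities of that product measure are

$$f_j''=(1-\beta_j)f_j'+\tilde f_j .$$

Here $f_j'$ are the marginal densities of $\bar N(\cdot\mid E')$, while $0\le\tilde f_j\le2/a$, $\int\tilde f_j\,dQ=\beta_j$ and $\sum_j\beta_j=\eta$. It follows that $\sum_j\|f_j''-f_j'\|^2\le8/a$. Applying (10) to $E'$,

$$\sum_j\|f_j''-1-s_j\|^2\le2\,\frac{1-a}{a}K+O(1).$$

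Now apply Lemma 4, using (7), (9) and $Q(F>t)\le p$. After division by $\ln k$ we obtain

$$1\le\alpha\Big(1+8\lambda+\frac{6C_\delta}{\lambda}\cdot\frac{1-a}{a}\Big)+o(1). \tag{11}$$

*Part 2.* Take $\delta=1/2$. Choose $\lambda$ small and then $a$ close to $1$, so that (11) fails. Choose $\eta$ with $a+2\eta<1$. With probability at least $1/2-o(1)$, every $F$ has accuracy below $a+2\eta$. Hence $\limsup A_1<1$.

*Part 3.* If $\alpha\to0$, then (11) fails for all fixed $a,\eta,\delta$. Thus $\limsup A_1\le a+2\eta+\delta$, which is arbitrarily small. ∎

## Appendix C. Proof of Theorem 3

Rescale so that $\sigma=1$. By symmetrization it suffices to bound the Rademacher average on a fixed sample. Put $\theta=1/\ln m$. We split the coordinates into blocks and apply Lemma 1 independently on each block, with $\omega$ the empirical distribution of the sample on that block.

A coordinate with $\Delta_j^2>\theta$ forms its own block. Lemma 1(b), with $\varsigma=\Delta_j^2$, gives $R\le7\Delta_j^2/\theta$.

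Pack the remaining coordinates into blocks with $\sum\Delta_j^2\le2\theta$, all but one of which have $\sum\Delta_j^2\ge\theta$. On each such block, Lemma 1(a) and Jensen's inequality give $R\le1+e^8$.

Every value taken by the coupled sample on a block has mass at least $1/m$. The expected number of such values is therefore at most $m^\theta R=eR$. These bounds sum over the blocks to at most $\Lambda=C(1+\ln m\sum_j\Delta_j^2)$.

Let $\Gamma$ be the product of the block maps, and let $D$ be the dimension of $\mathcal F_q$ restricted to the points $\Gamma(x_i)$. Functions of a given set of blocks span a space whose dimension is at most the product of the numbers of values on those blocks. Independence gives

$$\mathbb ED\le\sum_{j\le q}\Lambda^j/j!\le(1+\Lambda)^q .$$

Finally, $\mathcal L_F(x_i,y_i)=\mathbb E_\Gamma\mathbf 1\{y_iF(\Gamma x_i)\le0\}$. Given $\Gamma$, these indicators have VC dimension at most $D$, and hence Rademacher average at most $C\sqrt{D/m}$ [20, §8.3]. Moving the supremum inside $\mathbb E_\Gamma$ and applying Jensen's inequality completes the proof. ∎

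## Appendix D. Lemmas

Call a random map $\Gamma:\mathbb R^B\to\mathbb R^B$ with countable range a *noise map* if $\Gamma(\mu)\sim\mathcal N(\mu,I)$ for every fixed $\mu$. Given a probability measure $\omega$ and $\theta\in(0,1]$, put

$$\pi(z)=\omega\{\mu:\Gamma(\mu)=z\},\qquad R=\mathbb E\sum_z\pi(z)^\theta .$$

**Lemma 1.**

*(a) For every $\omega$ there is a noise map with*

$$R\le1+\mathbb E_{\zeta\sim\mathcal N(0,2I)}\Big(\int e^{(2/\theta)\langle\mu,\zeta\rangle}\,d\omega(\mu)\Big)^\theta .$$

*(b) If $B=1$ and $\omega(|\mu|\ge s)\le2e^{-s^2/(2\varsigma)}$ for all $s\ge0$, there is a noise map with $R\le5+2\sqrt{\varsigma/\theta}$.*

*Proof.* (a) We use the Poisson race [13], [14]. Let $T_1<T_2<\cdots$ be unit-rate Poisson arrivals with independent standard Gaussian marks $Z_i$. Let $\Gamma(\mu)$ be the mark minimizing $T_ie^{-\langle\mu,Z_i\rangle}$, and use $Z_1$ if there is no unique minimizer.

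By the mapping theorem, the points $(Z_i,\,T_ie^{-\langle\mu,Z_i\rangle+|\mu|^2/2})$ form a Poisson process of intensity $\mathcal N(\mu,I)\times dt$. Hence $\Gamma(\mu)\sim\mathcal N(\mu,I)$.

Selecting an index $i\ge2$ requires $e^{\langle\mu,Z_i-Z_1\rangle}\ge T_i/T_1$. By Markov's inequality,

$$\pi(Z_i)^\theta\le(T_1/T_i)^2\Big(\int e^{(2/\theta)\langle\mu,Z_i-Z_1\rangle}\,d\omega\Big)^\theta .$$

The claim follows from $\pi(Z_1)\le1$ and

$$\mathbb E\sum_{i\ge2}(T_1/T_i)^2=\mathbb E\int_{T_1}^\infty T_1^2t^{-2}\,dt=1 .$$

(b) We use Wilson's coupling [12]. Draw $(Z,Y)$ uniformly from the region under the standard normal density, and let $W$ be the width of that region at height $Y$. Given $Y$, the variable $Z$ is uniform on $[-W/2,W/2]$. The density of $Y$ equals the width, so $\mathbb E(1/W)=1/\sqrt{2\pi}$.

Let $\Gamma$ round to the nearest point of a uniformly shifted grid of spacing $W$. Then $\Gamma(\mu)-\mu$ has the law of $Z$.

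One rounding cell contains $0$. The cells on either side are at distances at least $0,W,2W,\dots$ from $0$. Thus

$$\sum_z\pi(z)^\theta\le1+4\sum_{i\ge0}e^{-\theta i^2W^2/(2\varsigma)}\le5+\frac4W\sqrt{\frac{\pi\varsigma}{2\theta}} .$$

Taking expectations proves (b). ∎

**Lemma 2.** *Let $\gamma\le1/3$ and $\theta\in(0,1]$. There is a random map $\Gamma:\mathbb R^n\to\mathbb R^n$ with $\Gamma(v)\sim N_v$ for every $v$, and with the following property. If $v_1,\dots,v_m\sim Q$ are independent of each other and of $\Gamma$, then*

$$\mathbb E\dim\big\{(F(\Gamma v_i))_{i\le m}:F\in\mathcal F_q\big\}\le m^\theta\sum_{j=0}^q\frac{\Lambda^j}{j!},\qquad\Lambda=3+\frac{108\,n\gamma^2}{\theta}.$$

*Proof.* After dividing the outputs by $\sqrt{1-\gamma^2}$, we need a noise map for the means $\mu_i=\sqrt\chi\,v_i$. We use independent noise maps on blocks of coordinates, with $\omega=\mathcal N(0,\chi I)$ on each block.

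If $\chi/\theta\le1/16$, use blocks of size $B=\lfloor\theta/(16\chi)\rfloor$, with possibly one smaller block. There are at most $1+32n\chi/\theta$ of them. On each, Lemma 1(a) gives

$$R\le1+\mathbb Ee^{2\chi|\zeta|^2/\theta}\le1+(1-8\chi/\theta)^{-B/2}\le3 .$$

If $\chi/\theta>1/16$, use single coordinates. Lemma 1(b) then gives $R\le88\chi/\theta$. In both cases the values of $R$ sum to at most $3+96n\chi/\theta\le\Lambda$.

Fix a set $\mathcal J$ of blocks. Given $\Gamma$, the blocks of a coupled point are independent. The expected number of distinct restrictions of the $m$ points to $\mathcal J$ is therefore at most

$$\sum_{(z_b)}\min\Big(1,\ m\prod_{b\in\mathcal J}\pi_b(z_b)\Big)\le m^\theta\prod_{b\in\mathcal J}\sum_z\pi_b(z)^\theta .$$

The number of distinct restrictions bounds the dimension contributed by functions of the blocks in $\mathcal J$. Every $F\in\mathcal F_q$ is a sum of such functions with $|\mathcal J|\le q$. Average over $\Gamma$ and use $\sum_{|\mathcal J|=j}\prod_{b\in\mathcal J}R_b\le\Lambda^j/j!$. ∎

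The next lemma uses Feige's inequality [15]. If $Y_j$ are independent and nonnegative with $\mathbb EY_j\le1$, then for every $\delta>0$,

$$\Pr\Big[\sum_jY_j<\sum_j\mathbb EY_j+\delta\Big]\ge\min\Big(\frac\delta{1+\delta},\frac1{13}\Big). \tag{12}$$

**Lemma 3.** *Let $\eta\in(0,1/4]$. Let $\nu$ be a probability measure carried by $S=\{z:\sum_jg_j(z_j)>t\}$, with marginals $\nu_j$. There are an event $E'$ with $\nu(E')\ge1-\eta$, and measures $\tilde\nu_j\le\nu_j$ whose masses $\beta_j$ sum to $\eta$, such that*

$$\Big(\bigotimes_j\big[(1-\beta_j)\nu_j'+\tilde\nu_j\big]\Big)(S)\ge\eta/20,$$

*where $\nu'_j$ are the marginals of $\nu'=\nu(\cdot\mid E')$.*

*Proof.* Subtract constants, adjusting $t$, so that each $g_j$ has median $0$ under $\nu$. Let $\tau\ge0$ be minimal with $\sum_j\nu(g_j>\tau)\le\eta$. Then $\sum_j\nu(g_j\ge\tau)\ge\eta$, by minimality if $\tau>0$ and by the median property if $\tau=0$.

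Let $E'=\{\max_jg_j\le\tau\}$. Let $\tilde\nu_j$ be the restrictions of $\nu_j$ to $\{g_j\ge\tau\}$, scaled by a common factor to have total mass $\eta$.

Take independent variables $X_j$ distributed as $g_j$ under $\nu'$. They are bounded, since $t-(n-1)\tau<X_j\le\tau$. They also satisfy

$$\sum_j\mathbb EX_j>t,\qquad\Pr[X_j\ge0]\ge\tfrac14,\qquad\Pr[X_j\le0]\ge\tfrac14 .$$

In particular, $\mathbb EX_j\le3\tau/4$.

Under the product measure, say that coordinate $j$ *jumps* if it is drawn from the component $\tilde\nu_j$. There is no jump with probability at least $3/4$. There is exactly one jump with probability at least $3\eta/4$.

Put $h=\max_j(\tau-\mathbb EX_j)$. If $h=0$, every $X_j$ is constant, and $S$ occurs whenever there is no jump. If $h>0$, apply (12) to $Y_j=(\tau-X_j)/h$. For every $i$ this gives

$$\Pr\Big[\sum_{j\ne i}(X_j-\mathbb EX_j)>-h/8\Big]\ge\frac1{13}. \tag{13}$$

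Suppose first that $h\ge2\tau$, and let $i$ attain the maximum defining $h$. Then $X_i\ge0$ implies $X_i-\mathbb EX_i\ge h-\tau\ge h/2$. Combining the absence of jumps, $X_i\ge0$ and (13), the probability of $S$ is at least $\frac34\cdot\frac14\cdot\frac1{13}\ge\eta/20$.

Suppose instead that $h<2\tau$. A jump at $i$ makes $g_i$ exceed $\mathbb EX_i$ by at least $\tau/4>h/8$. Combining exactly one jump with (13), the probability of $S$ is at least $\frac{3\eta}4\cdot\frac1{13}\ge\eta/20$. ∎

**Lemma 4.** *Let $\lambda\in(0,1/2]$. Suppose that a product measure has marginal densities $1+s_j+e_j$ with respect to $Q$, where $|s_j|\le\lambda/2$. If it gives an event $S$ probability at least $c_0$, then*

$$\ln\frac1{Q(S)}\le\Big(\frac12+4\lambda\Big)\sum_j\|s_j\|^2+\frac3\lambda\sum_j\|e_j\|^2+\frac2\lambda\ln\frac1{c_0}.$$

*Proof.* Let $\psi(u)=(1+u)^{1+\lambda}-1-(1+\lambda)u$ for $u\ge-1$. Hölder's inequality with exponent $1+\lambda$, together with $\mathbb E_Q(s_j+e_j)=0$, gives

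$$\ln\frac1{Q(S)}\le\frac{1+\lambda}\lambda\ln\frac1{c_0}+\frac1\lambda\sum_j\mathbb E_Q\psi(s_j+e_j).$$

It remains to show that $\psi(s+e)/\lambda\le(\frac12+4\lambda)s^2+3e^2/\lambda$ whenever $|s|\le\lambda/2$. Write $u=s+e$.

If $u\ge-\lambda$, Taylor's theorem gives $\psi(u)/\lambda\le\frac{1+\lambda}{2(1-\lambda)}u^2$. The claim then follows from $u^2\le(1+\lambda)(s^2+e^2/\lambda)$ and $\lambda\le1/2$.

If $u<-\lambda$, then $|u|\le2|e|$. Since $\psi''$ is decreasing, so is $\psi(u)/u^2$, whose value at $-1$ is $\lambda$. Hence $\psi(u)/\lambda\le u^2\le4e^2\le3e^2/\lambda$. ∎
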